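# Identifiability in deconvolution with unknown noise follows from Cauchy's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gassiat, Le Corff and Lehéricy showed that a multivariate signal with light tails and two suitably dependent blocks can be separated, up to translation, from an arbitrary additive noise with independent blocks. Their proof applies Hadamard's factorization theorem to one coordinate at a time and then studies the resulting multivariate polynomial. We give a self-contained proof of about one page. It replaces both steps by a single application of Cauchy's inequality to the function $f\,(e^{h/n}-1)^n$. It also weakens the tail assumption: the logarithm of the Laplace transform only needs to be $o(\|\lambda\|^2)$, and this cannot be relaxed to $O(\|\lambda\|^2)$. A separate example shows that the assumptions imply no uniform rate of estimation.

## 1 Introduction

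Suppose that a random vector $\mathbf X$ is seen only after an independent noise $\boldsymbol\varepsilon$ has been added to it. If both distributions are unknown, the law of the sum does not determine them in general. The situation changes when the observation splits into two blocks,

$$
\mathbf Y=\begin{pmatrix}X^{(1)}\\X^{(2)}\end{pmatrix}+\begin{pmatrix}\varepsilon^{(1)}\\ \varepsilon^{(2)}\end{pmatrix}=\mathbf X+\boldsymbol\varepsilon\in\mathbb R^{d_1}\times\mathbb R^{d_2},\tag{1}
$$

and the two blocks of the noise are independent. The main theorem of [Gassiat et al., 2022] states that model (1) is then identifiable up to translation, under a tail condition and a dependence condition on the signal alone. It is Theorem 1 in the arXiv version, whose numbering we follow, and Theorem 2.1 in the journal version.

The case $X^{(1)}=X^{(2)}$ goes back to [Kotlarski, 1967], for nonvanishing characteristic functions. Signals taking finitely many values were treated in [Gassiat and Rousseau, 2016]. The method behind the general theorem was developed for hidden Markov models in [Gassiat et al., 2020]. It was extended to heavier tails in two special settings: by [Hälvä et al., 2021] for identically distributed blocks without Gaussian component, and by [Capitao-Miniconi et al., 2024] for repeated measurements. The theorem is also the basis of support estimation in [Capitao-Miniconi et al., 2023].

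We know of no earlier proof of the general theorem simpler than the one in [Gassiat et al., 2022, Appendix C]. That proof eliminates the noise and deduces that the marginal characteristic functions of two competing signals have the same complex zeros. Hadamard's theorem then shows that the logarithm of their quotient is affine in each coordinate separately. An induction shows that this logarithm is a polynomial, and a lower bound on the Laplace transform removes its mixed terms. Much of the analysis is inside Hadamard's theorem. Its proof in [Stein and Shakarchi, 2003, Chapter 5] uses Jensen's formula, canonical products and lower bounds on their modulus.

The purpose of this note is to prove the theorem without these tools. We keep the elimination of the noise, and the idea that dependence forces common zeros. We then work on a single complex line, where the two marginal characteristic functions are $f$ and $g=fe^h$. The new step is to consider

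$$
f\,(e^{h/n}-1)^n,\qquad\text{which is formally}\qquad \big(g^{1/n}-f^{1/n}\big)^n .
$$

This function is entire and is bounded by $2^n\max(|f|,|g|)$. If the two signals have the same mean, it vanishes to order at least $2n$ at the origin. For tails lighter than Gaussian, Cauchy's inequality shows that these properties can hold for all $n$ only if $h=0$.

Section 2 states the theorem and proves the inequality on which it rests. Section 3 explains why the rates of convergence in [Gassiat et al., 2022] are not reproved, and Section 4 concludes. Appendix A contains the proof of the theorem, and Appendix B the example of Section 3.

## 2 Identifiability results

### 2.1 General theorem

Let $d_1,d_2\ge1$ and $d=d_1+d_2$. Write $R$ for the law of $\mathbf X$, $Q$ for the law of $\boldsymbol\varepsilon$ and $\mathbb P_{R,Q}=R*Q$ for the law of $\mathbf Y$. The only condition on the noise is the following.

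**H1** $Q=Q^{(1)}\otimes Q^{(2)}$, where $Q^{(j)}$ is a probability measure on $\mathbb R^{d_j}$.

For $r\ge 0$, set

$$
\Lambda_R(r)=\sup_{\lambda\in\mathbb R^d,\ \|\lambda\|\le r}\ \log\int e^{\lambda^\top x}R(\mathrm dx)\ \ge 0 .
$$

We only consider signals for which $\Lambda_R$ is finite. The characteristic function $\Phi_R(z)=\int e^{iz^\top x}R(\mathrm dx)$ is then entire on $\mathbb C^{d_1}\times\mathbb C^{d_2}$, and

$$
|\Phi_R(z)|\le e^{\Lambda_R(\|z\|)}.\tag{2}
$$

The signal is subject to a dependence condition and a tail condition.

**H2** None of the functions $\Phi_R(z_1,\cdot)$, $z_1\in\mathbb C^{d_1}$, and $\Phi_R(\cdot,z_2)$, $z_2\in\mathbb C^{d_2}$, vanishes identically.

**H3** $\Lambda_R(r)=o(r^2)$ as $r\to\infty$.

**Theorem 1.** *Let $Q,\widetilde Q$ satisfy H1, and let $R,\widetilde R$ be probability measures on $\mathbb R^d$ satisfying H2 and H3. If $\mathbb P_{R,Q}=\mathbb P_{\widetilde R,\widetilde Q}$, then there is $m\in\mathbb R^d$ such that $\widetilde R=R*\delta_{-m}$ and $\widetilde Q=Q*\delta_m$.*

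The proof is given in Appendix A.

**Comments on the assumptions.** Conditions H1 and H2 are those of [Gassiat et al., 2022]. Their tail condition is $\int e^{\lambda^\top x}R(\mathrm dx)\le Ae^{B\|\lambda\|^\rho}$ for some $A,B>0$ and $\rho<2$. It implies H3, so Theorem 1 contains their theorem in full. In particular, the noise needs no moments, and its characteristic function may vanish on open sets.

Condition H3 is strictly weaker than theirs. For example, it allows a density proportional to $\exp(-\|x\|^2\log(e+\|x\|^2))$.

It cannot be replaced by $\Lambda_R(r)=O(r^2)$. Gaussian characteristic functions have no zeros, so they satisfy H2. Yet the pairs $(\mathcal N(0,\Sigma),\mathcal N(0,I))$ and $(\mathcal N(0,\Sigma+I),\delta_0)$ give the same law to $\mathbf Y$.

### 2.2 Entire functions with the same zeros

Recall Cauchy's inequality: if $F(z)=\sum_j a_jz^j$ is entire, then $|a_j|\,r^j\le\max_{|z|=r}|F(z)|$ for all $j\ge0$ and $r>0$.

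**Lemma 2.** *Let $f,h$ be entire functions on $\mathbb C$ with $f(0)=1$ and $h(z)=cz^k+O(z^{k+1})$ at the origin, where $k\ge1$. Put $g=fe^h$. Let $r>0$, and let $n\ge1$ be an integer such that $|f|\le e^n$ and $|g|\le e^n$ on the circle $|z|=r$. Then*

$$
|c|\,r^k\le 2e\,n .
$$

*Proof.* The function $F=f\,(e^{h/n}-1)^n$ is entire, and its coefficient of $z^{kn}$ is $(c/n)^n$. On the circle,

$$
|F|^{1/n}\le|f|^{1/n}\big(|e^{h}|^{1/n}+1\big)=|g|^{1/n}+|f|^{1/n}\le 2e .
$$

Cauchy's inequality gives $(|c|/n)^n\,r^{kn}\le(2e)^n$. Take $n$-th roots. ∎

**Comments on the lemma.** The usual obstacle to bounding $h=\log(g/f)$ is that one needs some lower bound on $|f|$. The function $F$ avoids this, because it is controlled by upper bounds on $|f|$ and $|g|$ alone.

Up to the constant, the inequality itself is classical. It follows from Jensen's formula and the Fourier expansion of $\log|g/f|$ on a circle, as in Nevanlinna theory; see [Rubel and Taylor, 1968] for this method. Applying a Cauchy estimate to an $n$-th power and then taking roots is also an old device. It is used in Landau's proof of the maximum principle, and [Tao, 2008] discusses it as the tensor power trick. Our contribution is the choice of $F$, which we have not seen elsewhere.

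## 3 Lower bounds

Theorems 6 and 7 in the arXiv version of [Gassiat et al., 2022] concern a different question. They state the uniform rate $(\log n/\log\log n)^{-2\beta/\rho}$ for estimating a signal density of Sobolev regularity $\beta$ from $n$ observations. There, $\Phi_R$ is restricted to an arbitrary set $\mathcal H$ of functions satisfying H2 that is closed in $\mathbf L^2([-\nu,\nu]^d)$. These statements cannot hold in that generality, even after centering. The following example, which plays no role in the proof of Theorem 1, shows this.

**Proposition 3.** *Let $d_1=d_2=1$, and let $v_n>0$ tend to zero. There is a family $\mathcal R$ of centered laws supported in $[-3,3]^2$ and satisfying H2, with the following properties.*

1. *The densities $p_R$, $R\in\mathcal R$, form a bounded set in every Sobolev space $H^\beta(\mathbb R^2)$.*
2. *The set $\{\Phi_R:R\in\mathcal R\}$ is compact in $\mathbf L^2([-\nu,\nu]^2)$ for every $\nu>0$.*
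3. *With $Q$ ranging over the centered product laws on $[-1,1]^2$, and $\widehat p$ over all estimators based on $n$ independent observations,*

$$
\limsup_{n\to\infty}\ v_n^{-1}\ \inf_{\widehat p}\ \sup_{R\in\mathcal R,\ Q}\ \mathbb E_{R,Q}\|\widehat p-p_R\|_2^2=\infty .
$$

The construction is in Appendix B. The authors have issued an erratum to their paper [Gassiat et al., 2025]. We have not been able to consult its text, and we claim no priority for Proposition 3.

## 4 Conclusion and future works

Once the noise is eliminated, identifiability comes from two observations. Condition H2 makes the quotient of the marginal characteristic functions entire and zero-free. Condition H3 and Lemma 2 then force this quotient to equal one for centered signals.

Steps 2 and 3 of Appendix A use only the analytic properties of the two characteristic functions. They apply to any two entire functions that satisfy H2 and identity (4) below, are bounded by $e^{o(\|z\|^2)}$, and have value $1$ and the same gradient at the origin. This is the form needed for minimum contrast estimation, where the candidates need not be characteristic functions. In view of Proposition 3, a natural next question is which quantitative versions of H2 give a stable version of the argument.

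## Appendix A. Proof of Theorem 1

Besides Lemma 2 and the fact that a characteristic function determines the law, we use two elementary facts.

- **(a)** An entire function on $\mathbb C^p$ that vanishes on a nonempty open subset of $\mathbb R^p$ vanishes identically, since all its Taylor coefficients at a point of that subset are zero. So a nonzero entire function is nonzero on a dense open subset of $\mathbb R^p$. In particular, finitely many nonzero entire functions are simultaneously nonzero at some point.
- **(b)** A zero-free entire function $G$ on $\mathbb C$ with $G(0)=1$ equals $e^h$, where $h$ is the primitive of $G'/G$ with $h(0)=0$.

Shifting a signal and its noise by opposite vectors preserves H1, H2, H3 and the law of $\mathbf Y$. We may therefore assume that $R$ and $\widetilde R$ are centered, and prove that $R=\widetilde R$ and $Q=\widetilde Q$. Write $\Phi=\Phi_R$ and $\widetilde\Phi=\Phi_{\widetilde R}$.

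**Step 1. Eliminating the noise.** This step is taken from [Gassiat et al., 2022]. Let $\psi=\Phi\,\Phi_Q=\widetilde\Phi\,\Phi_{\widetilde Q}$ be the characteristic function of $\mathbf Y$ on $\mathbb R^d$. It is nonzero near the origin. By H1, the noise cancels from the ratio $\psi(t_1,t_2)/(\psi(t_1,0)\psi(0,t_2))$. Hence, for real $(t_1,t_2)$ near the origin,

$$
\frac{\Phi(t_1,t_2)}{\Phi(t_1,0)\,\Phi(0,t_2)}=\frac{\widetilde\Phi(t_1,t_2)}{\widetilde\Phi(t_1,0)\,\widetilde\Phi(0,t_2)} .\tag{3}
$$

Clearing denominators and using (a), we get, on all of $\mathbb C^{d_1}\times\mathbb C^{d_2}$,

$$
\Phi(z_1,z_2)\,\widetilde\Phi(z_1,0)\,\widetilde\Phi(0,z_2)=\widetilde\Phi(z_1,z_2)\,\Phi(z_1,0)\,\Phi(0,z_2).\tag{4}
$$

**Step 2. The quotient of the marginals has no zeros or poles.** As in the device of [Cramér and Wold, 1936], we restrict to a line. Fix a unit vector $u\in\mathbb R^{d_1}$ and put

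$$
f(z)=\Phi(zu,0),\qquad g(z)=\widetilde\Phi(zu,0),\qquad z\in\mathbb C .
$$

Then $f(0)=g(0)=1$, and $f'(0)=g'(0)=0$ because the signals are centered.

Let $z_0\in\mathbb C$. By H2 and (a), there is $w\in\mathbb R^{d_2}$ such that $\Phi(z_0u,w)$, $\widetilde\Phi(z_0u,w)$, $\Phi(0,w)$ and $\widetilde\Phi(0,w)$ are all nonzero. By (4), as meromorphic functions of $z$,

$$
\frac{g(z)}{f(z)}=\frac{\widetilde\Phi(zu,w)\,\Phi(0,w)}{\Phi(zu,w)\,\widetilde\Phi(0,w)} .
$$

The right-hand side is holomorphic and nonzero at $z_0$. Since $z_0$ is arbitrary, $g/f$ extends to a zero-free entire function. By (b), $g=fe^h$ with $h$ entire, $h(0)=0$ and $h'(0)=g'(0)-f'(0)=0$.

**Step 3. The signals coincide.** Suppose that $h\not\equiv0$. Its first nonzero Taylor term is then $cz^k$ with $k\ge2$. By (2), Lemma 2 applies for every $r>0$ with

$$
n(r)=1+\big\lfloor\max\big(\Lambda_R(r),\Lambda_{\widetilde R}(r)\big)\big\rfloor .
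$$

Together with H3, it gives $|c|\,r^k\le2e\,n(r)=o(r^2)$ as $r\to\infty$, which is impossible. Hence $f=g$.

Since $u$ is arbitrary, $\Phi(\cdot,0)=\widetilde\Phi(\cdot,0)$ on $\mathbb R^{d_1}$. Exchanging the two blocks gives $\Phi(0,\cdot)=\widetilde\Phi(0,\cdot)$ on $\mathbb R^{d_2}$. By (3), $\Phi=\widetilde\Phi$ near the origin of $\mathbb R^d$, and hence everywhere by (a). Thus $R=\widetilde R$.

**Step 4. The noises coincide.** We now have $\Phi\cdot(\Phi_Q-\Phi_{\widetilde Q})=0$ on $\mathbb R^d$. By (a), $\Phi$ is nonzero on a dense subset of $\mathbb R^d$. By continuity, $\Phi_Q=\Phi_{\widetilde Q}$ everywhere, so $Q=\widetilde Q$. ∎

## Appendix B. Proof of Proposition 3

The idea is to move a small noise into the signal, and then to restore H2 by a far smaller perturbation.

Let $S_1,S_2$ be independent, with the same smooth even density supported in $[-1,1]$ and characteristic function $\varphi$. Let $R_0$ be the law of $(S_1+S_2,S_1-S_2)$. It has a smooth density $p_0$ supported in $[-2,2]^2$. Its characteristic function $\varphi(z_1+z_2)\varphi(z_1-z_2)$ satisfies H2 by (a).

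For $k\ge2$, set

$$
Q_k=\tfrac12(\delta_{1/k}+\delta_{-1/k})\otimes\delta_0,\qquad D=\tfrac12(\delta_{(1,1)}+\delta_{(-1,-1)}),\qquad\Delta_k=\|p_0*Q_k-p_0\|_2 .
$$

We have $\Delta_k>0$, because $\Phi_{R_0}(t)(\cos(t_1/k)-1)$ is not identically zero. Choose increasing integers $n_k$ with $v_{n_k}\le\Delta_k^2/k$ and $n_k\ge2\|p_0\|_2/\Delta_k$. Put $\eta_k=1/(2n_k)$ and

$$
R_k=R_0*\big((1-\eta_k)Q_k+\eta_kD\big),\qquad\mathcal R=\{R_0\}\cup\{R_k:k\ge2\}.
$$

These laws are centered and supported in $[-3,3]^2$, and

$$
\Phi_{R_k}(z)=\Phi_{R_0}(z)\,\big[(1-\eta_k)\cos(z_1/k)+\eta_k\cos(z_1+z_2)\big].
$$

Fix either variable. The bracket is then a combination of exponentials in the other variable, in which the frequency $1$ has a nonzero coefficient. It is therefore not identically zero, and H2 follows from (a). Property 1 holds because $|\Phi_{R_k}|\le|\Phi_{R_0}|$ on $\mathbb R^2$. Property 2 holds because $\Phi_{R_k}\to\Phi_{R_0}$ locally uniformly.

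For property 3 we use the two-point method [Le Cam, 1986]. The density $p_k$ of $R_k$ satisfies

$$
\|p_k-p_0\|_2\ge\Delta_k-2\eta_k\|p_0\|_2\ge\Delta_k/2 .
$$

The laws $\mathbb P_{R_k,\delta_0}=R_k$ and $\mathbb P_{R_0,Q_k}=R_0*Q_k$ are within $\eta_k$ in total variation. Their $n_k$-fold products $P$ and $P'$ are thus within $1/2$, so the measure $P\wedge P'$ has mass at least $1/2$. For any estimator $\widehat p$,

$$
\int\|\widehat p-p_k\|_2^2\,\mathrm dP+\int\|\widehat p-p_0\|_2^2\,\mathrm dP'\ \ge\ \int\frac{\|p_k-p_0\|_2^2}{2}\,\mathrm d(P\wedge P')\ \ge\ \frac{\Delta_k^2}{16}.
$$

The minimax risk at sample size $n_k$ is therefore at least $\Delta_k^2/32\ge k\,v_{n_k}/32$. Letting $k\to\infty$ proves property 3. ∎
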